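\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\scshape The Asymmetric Portmanteau Test:\\[0.35em] a Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof that the asymmetric Portmanteau statistic of \citet{andriollo} is asymptotically normal under weak exogeneity. One argument covers every bandwidth $M\to\infty$ with $M/T\to0$, where $T$ is the sample size. It needs neither the rate $M^2/T\to0$ nor the joint fourth-order dependence condition of the original theorem. The only outside results used are Davydov's inequality, Burkholder's inequality and the martingale central limit theorem. The original assumption on the kernel $k$ requires no pointwise decay, and a counterexample shows that the theorem is false in that generality. It is enough that $xk^2(x)\to0$, as is the case for all the usual kernels.
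\end{abstract}

\section{Introduction}

An impulse response has a causal reading only if the shock behind it could not be predicted from information left out of the model. The same shock, however, is expected to move the omitted variables later on. A test of exogeneity should therefore react to dependence in the first direction and tolerate dependence in the second. \citet{andriollo} calls the latter \textit{inverse causality}, and adapts the statistic of \citet{hongb} by deleting the cross-products through which it enters the variance.

The critical values of the test rest on Theorem 1 of that paper, which asserts a standard normal limit in two regimes. The first is $M^2/T\to0$. The second is $M/T\to0$, together with a decay condition on a fourth-order dependence coefficient $C^\Lambda_{r,4}$ of the joint process. The proof gives separate moment bounds for the two regimes, appeals to a weak dependence inequality of \citet{dedecker}, and has to control covariances involving four shocks and eight values of the omitted variables. It also takes the variance of the cross-product term to be of exact order $M$. For the usual kernels the order is $M^2/T$ (Proposition \ref{p:weights}), which turns its bound $O(M^2/T)$ on the Lyapunov ratio into $O(T)$. Shortening that argument would therefore not suffice, and I know of no other proof.

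This paper treats both regimes at once. The cross-product term is a quadratic form in the shocks, and its coefficients are weighted sums of lagged products of the omitted variables. From each centered product we subtract its forecast made $b$ periods earlier, where $b$ grows slowly. The change is negligible, because such products are hard to forecast uniformly in their lag. Each coefficient is now a constant plus $b$ martingales, so Burkholder's inequality supplies all the higher moments. The conditional variance then splits into a part that is uncorrelated at long distances and a part that involves the omitted variables alone. No cumulants appear, and no eighth-order moment is expanded.

One qualification is unavoidable. The original theorem asks for an ``appropriate'' square-integrable kernel and specifies no pointwise decay. If every such kernel is admitted, the theorem fails even for independent data (Proposition \ref{p:weights}). It is proved here for all kernels with $xk^2(x)\to0$, and more generally for all weights that make the lags of order $T$ negligible. Every other hypothesis is kept, weakened or removed.

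\textsc{Literature.} The argument draws on three lines of work. First, kernel-weighted Portmanteau statistics and their analysis by the martingale central limit theorem go back to \citet{honga,hongb}. From \citet{andriollo} I take the observation that the corrected statistic is a martingale in both time indexes, the resulting variance formula, and the decomposition of the sum of squares. All three are proved again below. Second, subtracting a conditional expectation given the remote past is the method of \citet{gordin} and \citet{mcleish}, and \citet{hansen} treats lagged products as mixingales. The closest precedent is \citet{shao}, who approximates lagged products by martingale differences, uniformly in the lag, to study Hong's white noise test. That result assumes geometric moment contraction, a compactly supported kernel and $\log T\ll M\ll\sqrt T$. \citet{xiaowu} study sums of squared autocovariances by $m$-dependent approximation and blocking. Third, \citet{jansson} pointed out, for long-run variance estimators, that integrability of a kernel does not control its values on a grid. The counterexample below exploits the same fact.

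\textsc{Outline.} Section \ref{s:form} writes the statistic as a quadratic form and states the estimate on lagged products. Section \ref{s:theory} states the theorem and discusses the weights, and Section \ref{s:end} concludes. Appendix \ref{a:main} contains the proof of the theorem. Appendix \ref{a:weights}, which that proof does not use, contains the order of the variance and the counterexample.

\section{The Statistic as a Quadratic Form}\label{s:form}

Section \ref{s:prelim} recalls the statistic, and Section \ref{s:products} studies the products from which its coefficients are built.

\subsection{Preliminaries and the Asymmetric Portmanteau Statistic}\label{s:prelim}

The shocks $X_t\in\mathbb R^{d_1}$ and the omitted variables $Z_t\in\mathbb R^{d_2}$, $t\in\mathbb Z$, each have mean zero and identity covariance matrix, and are observed for $t=1,\dots,T$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm. The positive constants $c,C$ may change from line to line, but never depend on $T$ or on a time index, lag or forecast horizon. With $\I(t)=\sigma(X_s,Z_s:s\le t)$, weak exogeneity is the hypothesis
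\[
\mathcal H_0:\quad \E[X_t\mid\I(t-1)]=0 .
\]

\begin{assum}\label{as:X}
For all $t$, $\E[X_tX_t'\mid\I(t-1)]=I_{d_1}$ and $\E[|X_t|^4\mid\I(t-1)]\le C$.
\end{assum}

This follows from the stationarity, conditional homoskedasticity and conditional homokurtosis assumed in the original theorem.

Let $\omega(1),\dots,\omega(T-1)\in[0,1]$ be nonrandom weights, which may depend on $T$. For $1\le t\le T$ and $h\ge1$, put
\[
A_{t,h}=\{j:h<j<t-h\},\qquad W_{t,h}=\sum_{j\in A_{t,h}}\omega(j)\langle Z_{t-j},Z_{t-j-h}\rangle .
\]
Sums over $t$ and $h$ run over these ranges unless stated otherwise. Define
\[
J=\sum_{t,h}\langle X_t,X_{t-h}\rangle W_{t,h},\qquad \sigma_T^2=d_1\sum_{t,h}\E[W_{t,h}^2].
\]
Setting $h=t-s$ in Eq.(4)--(6) of \citet{andriollo}, the corrected sum of cross-products is $\T^c_{2\omega}=2J/T^2$, and its scale is $D^{(Hete)}_{\omega,T}=4\sigma_T^2/T^2$. The sum of squares, its center and its scale are
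\begin{gather*}
\T_{1\omega}=\frac1{T^2}\sum_{j=1}^{T-1}\omega(j)\sum_{t=j+1}^T|X_t|^2|Z_{t-j}|^2,\qquad
\mu_{\omega,T}=d_1d_2\sum_{j=1}^{T-1}\Big(1-\frac jT\Big)\omega(j),\\
D_{\omega,T}=2d_1d_2\sum_{j=1}^{T-2}\Big(1-\frac jT\Big)\Big(1-\frac{j+1}T\Big)\omega^2(j).
\end{gather*}
The test statistic is\footnote{The displayed definition in \citet{andriollo} also multiplies $\mu_{\omega,T}$ by $T$. This is a misprint: Proposition 2 and the proof of Theorem 1 there use the centering shown here.}
\begin{equation}\label{e:stat}
\T^{(Hete)}=\frac{T\T_{1\omega}-\mu_{\omega,T}}{\sqrt{D_{\omega,T}}}+\frac{T\T^c_{2\omega}}{\sqrt{D^{(Hete)}_{\omega,T}}}
=\frac{T\T_{1\omega}-\mu_{\omega,T}}{\sqrt{D_{\omega,T}}}+\frac J{\sigma_T}.
\end{equation}

The coefficient $W_{t,h}$ is $\I(t-h-1)$-measurable, so it is known before either of the shocks it multiplies. For any finite array of square-integrable coefficients $U_{t,h}$ with this property, $\mathcal H_0$ and Assumption \ref{as:X} give
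\begin{equation}\label{e:iso}
\Big\|\sum_{t,h}\langle X_t,X_{t-h}\rangle U_{t,h}\Big\|_2^2
=\sum_t\Big\|\sum_hX_{t-h}U_{t,h}\Big\|_2^2
=d_1\sum_{t,h}\E[U_{t,h}^2].
\end{equation}
Both equalities express the orthogonality of martingale differences, first in $t$ and then in $t-h$. In particular, $\E[J^2]=\sigma_T^2$.

\subsection{Lagged Products of the Omitted Variables}\label{s:products}

Let $\F_v=\sigma(Z_u:u\le v)$, and let $\alpha(n)$ be the strong mixing coefficients of $Z$ alone, with the convention $\alpha(0)=1$. The next assumption is the same as in the original theorem.

\begin{assum}\label{as:Z}
$Z$ is strictly stationary and, for some $\delta>0$, $\E|Z_0|^{8+\delta}<\infty$ and $\sum_n\alpha(n)^{\delta/(8+\delta)}<\infty$.
\end{assum}

Put $p=4+\delta/2$ and $\theta=\delta/(8+\delta)=1-4/p$. The sequence $a(n)=\alpha(\lceil n/2\rceil)^\theta$ is summable, so $\varepsilon(b)=\sum_{n\ge b}a(n)\to0$ as $b\to\infty$. For $h\ge0$, let
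\[
\rho(h)=\E\langle Z_0,Z_{-h}\rangle,\qquad Y_{v,h}=\langle Z_v,Z_{v-h}\rangle-\rho(h).
\]

\begin{prop}\label{p:products}
Suppose Assumption \ref{as:Z} holds, and let $\{c_v\}$ be finitely many nonnegative numbers.
\begin{enumerate}[i)]
\item For all integers $h,b\ge0$ and every filtration $\{\G_v\}$ with $\G_v\subset\F_v$,
\[
\Big\|\sum_vc_v\,\E[Y_{v,h}\mid\G_{v-b}]\Big\|_2^2\le C\varepsilon(b)\sum_vc_v^2 .
\]
In particular, taking $b=0$ and $\G_v=\F_v$, $\|\sum_vc_vY_{v,h}\|_2^2\le C\sum_vc_v^2$.
\item For all $h\ge h_0$, $\|\sum_vc_vY_{v,h}\|_2^2\ge\frac12\sum_vc_v^2$.
\end{enumerate}
The constant $C$ and the integer $h_0\ge1$ depend only on the law of $Z$.
\end{prop}

The bound in i) is uniform in $h$ for a simple reason. If $h$ is small, both factors of $\langle Z_v,Z_{v-h}\rangle$ are far from the date of the forecast. If $h$ is large, the centered factor $Z_v$ is far from everything else.

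\section{Asymptotic Theory}\label{s:theory}

Section \ref{s:null} gives the limit under the null, and Section \ref{s:weights} examines the condition on the weights. The proofs are in Appendixes \ref{a:main} and \ref{a:weights}, respectively.

\subsection{Normality of the Statistic under the Null}\label{s:null}

The corrected statistic keeps at most $Tj$ cross-products at lag $j$, so the natural measure of the importance of that lag is $j\omega^2(j)$. We ask that the lags of order $T$ be negligible by this measure.

\begin{assum}\label{as:w}
There are integers $L=L(T)$ such that, as $T\to\infty$,
\[
\frac LT\to0,\qquad N:=\sum_{j\le L}j\,\omega^2(j)\to\infty,\qquad T\sum_{L<j<T}\omega^2(j)=o(N).
\]
\end{assum}

\begin{prop}\label{p:moments}
Suppose Assumptions \ref{as:X}--\ref{as:w} hold. For all large $T$:
\begin{enumerate}[i)]
\item $\|T\T_{1\omega}-\mu_{\omega,T}\|_2^2\le C(L/T)D_{\omega,T}$;
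\item $\sigma_T^2\ge cTN$.
\end{enumerate}
\end{prop}

\begin{theo}\label{t:main}
Suppose $\mathcal H_0$ and Assumptions \ref{as:X}--\ref{as:w} hold. Then
\[
\T^{(Hete)}\xrightarrow{d}\mathcal N(0,1).
\]
Assumption \ref{as:w} holds for $\omega(j)=k^2(j/M)$ whenever $M\to\infty$, $M/T\to0$, and $k:\mathbb R\to[-1,1]$ is continuous at $0$, with $k(0)=1$ and $xk^2(x)\to0$ as $x\to\infty$.
\end{theo}

For these kernels, Theorem \ref{t:main} contains both assertions of the original theorem, and it reaches the second without any condition on $C^\Lambda_{r,4}$. Joint stationarity is not used. Only $Z$ is assumed to be mixing, and no further condition is placed on its response to past shocks.

\subsection{The Role of the Weights}\label{s:weights}

The condition $xk^2(x)\to0$ holds for all kernels with bounded support, and for the Daniell and quadratic spectral kernels. It also holds whenever $|k|\le\bar k$ on $[0,\infty)$ for some nonincreasing square-integrable $\bar k$, because $x\bar k^2(x)\le2\int_{x/2}^x\bar k^2$. The next proposition justifies the two remarks on the original theorem made in the Introduction.

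\begin{prop}\label{p:weights}\leavevmode
\begin{enumerate}[i)]
\item Suppose Assumption \ref{as:Z} holds, $k$ and $M$ are as in Theorem \ref{t:main}, and $k(x)=O(x^{-\beta})$ as $x\to\infty$ for some $\beta>1/2$. Then $D^{(Hete)}_{\omega,T}\asymp M^2/T$.
\item Let all the $X_t$ and $Z_t$ be independent symmetric signs. There are a continuous, even, square-integrable $k:\mathbb R\to[0,1]$ with $k(0)=1$, and integers $M\to\infty$ with $M^2/T\to0$, such that $\T^{(Hete)}\xrightarrow{d}(\chi_1^2-1)/\sqrt2$ along a subsequence.
\end{enumerate}
\end{prop}

The example in ii) meets every explicit hypothesis of the first assertion of the original theorem, so some restriction on distant lags is necessary. I do not claim that Assumption \ref{as:w} is the weakest possible one.

\section{Conclusion}\label{s:end}

The null distribution of the asymmetric Portmanteau statistic follows from one covariance bound for lagged products and one martingale approximation. For the usual kernels, the standard rate $M/T\to0$ suffices, with no additional dependence condition on the joint process. The results of \citet{andriollo} on power and on estimated processes are not examined here.

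\begin{thebibliography}{99}
\bibitem[Andriollo(2026)]{andriollo} Andriollo, A. (2026): ``Causality versus Serial Correlation: an Asymmetric Portmanteau Test,'' arXiv:2606.07715.
\bibitem[Brown(1971)]{brown} Brown, B. M. (1971): ``Martingale Central Limit Theorems,'' \textit{Annals of Mathematical Statistics}, 42, 59--66.
\bibitem[Dedecker et al.(2007)]{dedecker} Dedecker, J., P. Doukhan, G. Lang, J. R. Le\'on, S. Louhichi, and C. Prieur (2007): \textit{Weak Dependence: With Examples and Applications}, Springer.
\bibitem[Gordin(1969)]{gordin} Gordin, M. I. (1969): ``The Central Limit Theorem for Stationary Processes,'' \textit{Soviet Mathematics Doklady}, 10, 1174--1176.
\bibitem[Hall and Heyde(1980)]{hh} Hall, P. and C. C. Heyde (1980): \textit{Martingale Limit Theory and Its Application}, Academic Press.
\bibitem[Hansen(1992)]{hansen} Hansen, B. E. (1992): ``Consistent Covariance Matrix Estimation for Dependent Heterogeneous Processes,'' \textit{Econometrica}, 60, 967--972.
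\bibitem[Hong(1996a)]{honga} Hong, Y. (1996a): ``Consistent Testing for Serial Correlation of Unknown Form,'' \textit{Econometrica}, 64, 837--864.
\bibitem[Hong(1996b)]{hongb} Hong, Y. (1996b): ``Testing for Independence between Two Covariance Stationary Time Series,'' \textit{Biometrika}, 83, 615--625.
\bibitem[Jansson(2002)]{jansson} Jansson, M. (2002): ``Consistent Covariance Matrix Estimation for Linear Processes,'' \textit{Econometric Theory}, 18, 1449--1459.
\bibitem[McLeish(1975)]{mcleish} McLeish, D. L. (1975): ``A Maximal Inequality and Dependent Strong Laws,'' \textit{Annals of Probability}, 3, 829--839.
\bibitem[Shao(2011)]{shao} Shao, X. (2011): ``Testing for White Noise under Unknown Dependence and Its Applications to Diagnostic Checking for Time Series Models,'' \textit{Econometric Theory}, 27, 312--343; arXiv:0906.5179.
\bibitem[Xiao and Wu(2011)]{xiaowu} Xiao, H. and W. B. Wu (2011): ``Asymptotic Inference of Autocovariances of Stationary Processes,'' arXiv:1105.3423.
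\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Appendix: Proof of Propositions \ref{p:products}--\ref{p:moments} and Theorem \ref{t:main}}\label{a:main}

We use three classical results, all of which are in \citet{hh}.

\begin{itemize}
\item \textit{Davydov's inequality} (Corollary A.2). If $U$ is $\F_v$-measurable, $U'$ is measurable with respect to $\sigma(Z_u:u\ge v+n)$, and $1/r+1/r'<1$, then $|\Cov(U,U')|\le8\alpha(n)^{1-1/r-1/r'}\|U\|_r\|U'\|_{r'}$. Hence, for $n\ge0$,
\begin{equation}\label{e:dav}
|\Cov(U,U')|\le8\alpha(n)^\theta\|U\|_r\|U'\|_{r'}\qquad\text{if }1/r+1/r'\le4/p .
\end{equation}
\item \textit{Burkholder's inequality} (Theorem 2.10, applied to each coordinate and followed by Minkowski's inequality). For $r\ge2$ and martingale differences $\xi_i$ in $\mathbb R^d$,
\begin{equation}\label{e:burk}
\Big\|\sum_i\xi_i\Big\|_r^2\le C_{r,d}\sum_i\|\xi_i\|_r^2 .
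\end{equation}
\item \textit{The martingale central limit theorem} (Corollary 3.1; see also \citealp{brown}). If, for each $T$, the $\xi_{T,t}$ are martingale differences with respect to $\I(t)$, with $\sum_t\E[\xi_{T,t}^4]\to0$ and $\sum_t\E[\xi_{T,t}^2\mid\I(t-1)]\xrightarrow{p}1$, then $\sum_t\xi_{T,t}\xrightarrow{d}\mathcal N(0,1)$.
\end{itemize}

Since $Z_0\in L^{2p}$, we have $\|Y_{v,h}\|_p\le C$. By Eq.\eqref{e:dav}, $\sum_h|\rho(h)|<\infty$.

\subsection{Proof of Proposition \ref{p:products}}

We first show that, for all $h,n\ge0$ and every $\F_{v-n}$-measurable $U\in L^p$,
\begin{equation}\label{e:key}
|\E[UY_{v,h}]|\le Ca(n)\|U\|_p .
\end{equation}
If $h\le n/2$, the gap between $U$ and $Y_{v,h}$ is $n-h\ge n/2$, and Eq.\eqref{e:dav} applies with $r=r'=p$. If $h>n/2$, write in coordinates
\[
\E[UY_{v,h}]=\E\big[(U-\E U)\langle Z_v,Z_{v-h}\rangle\big]=\sum_i\Cov\big((U-\E U)Z_{i,v-h},\,Z_{i,v}\big).
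\]
The gap is now $\min(n,h)\ge n/2$, and Eq.\eqref{e:dav} applies with $r=2p/3$ and $r'=2p$.

i) Let $P_v=\E[Y_{v,h}\mid\G_{v-b}]$, so that $\|P_v\|_p\le C$. For $u\le v$, Eq.\eqref{e:key} gives
\[
|\E[P_uP_v]|=|\E[P_uY_{v,h}]|\le Ca(b+v-u).
\]
Expand the square and use $c_uc_v\le(c_u^2+c_v^2)/2$.

ii) Let $g_h(n)=\E[Y_{0,h}Y_{n,h}]$ for $n\in\mathbb Z$. For fixed $n$ and $h\to\infty$, Eq.\eqref{e:dav} gives
\[
g_h(n)=\sum_{i,l}\E\big[(Z_{i,-h}Z_{l,n-h})(Z_{i,0}Z_{l,n})\big]-\rho(h)^2\ \longrightarrow\ g(n):=\sum_{i,l}\big(\E[Z_{i,0}Z_{l,n}]\big)^2 .
\]
By Eq.\eqref{e:key}, $|g_h(n)|\le Ca(|n|)$. Dominated convergence therefore yields an $h_0\ge1$ such that $\sum_n|g_h(n)-g(n)|\le1/2$ for $h\ge h_0$. Since $c_v\ge0$, $g\ge0$ and $g(0)=d_2\ge1$,
\[
\sum_{u,v}c_uc_vg_h(v-u)\ge\sum_{u,v}c_uc_vg(v-u)-\frac12\sum_vc_v^2\ge\frac12\sum_vc_v^2 .\tag*{$\square$}
\]

\subsection{Proof of Proposition \ref{p:moments}}

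i) For fixed $j\ge1$,
\[
|X_t|^2|Z_{t-j}|^2-d_1d_2=(|X_t|^2-d_1)|Z_{t-j}|^2+d_1Y_{t-j,0}.
\]
The first term is a martingale difference in $t$ with bounded variance, and Proposition \ref{p:products}.i applies to the second. The sum over $j<t\le T$ thus has $L^2$ norm at most $C\sqrt T$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\|T\T_{1\omega}-\mu_{\omega,T}\|_2^2\le\frac CT\Big(\sum_{j<T}\omega(j)\Big)^2\le\frac CT\Big(L\sum_{j\le L}\omega^2(j)+T\sum_{L<j<T}\omega^2(j)\Big).
\]
The last term in the bracket is $o(N)$, and $N\le L\sum_{j\le L}\omega^2(j)\le LD_{\omega,T}$ for large $T$.

ii) If $t>2L$, then $A_{t,h}$ contains every $j$ with $h<j\le L$. For such $t$ and $h\ge h_0$, Proposition \ref{p:products}.ii gives $\E[W_{t,h}^2]\ge\Var(W_{t,h})\ge\frac12\sum_{h<j\le L}\omega^2(j)$. Hence
\[
\sigma_T^2\ge\frac{T-2L}2\sum_{j\le L}(j-h_0)_+\,\omega^2(j)\ge\frac{T-2L}4\,(N-2h_0^2),
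\]
because $j-h_0\ge j/2$ for $j\ge2h_0$ and $\omega\le1$. It remains to recall that $L/T\to0$ and $N\to\infty$.\hfill$\square$

\subsection{Proof of Theorem \ref{t:main}}

By Eq.\eqref{e:stat} and Proposition \ref{p:moments}.i, the first assertion reduces to $J/\sigma_T\xrightarrow{d}\mathcal N(0,1)$. Take $T$ large and put $b=\lfloor(T/L)^{1/3}\rfloor$, so that $b\to\infty$ and $b^2L/T\to0$.

\medskip\noindent\textit{Step 1: subtracting the forecasts.}
Let $\G^t_v=\sigma(Z_u:t-2L\le u\le v)$, which is trivial for $v<t-2L$. Let $B_{t,h}=A_{t,h}\cap[1,L]$, and replace $W_{t,h}$ by
\[
V_{t,h}=\sum_{j\in B_{t,h}}\omega(j)\Big(\rho(h)+Y_{t-j,h}-\E[Y_{t-j,h}\mid\G^t_{t-j-b}]\Big).
\]
This is a function of $Z_{t-2L},\dots,Z_{t-h-1}$, and it vanishes for $h\ge L$. The difference $W_{t,h}-V_{t,h}$ consists of the means at lags $j>L$, the centered products at those lags, and the forecasts. By Proposition \ref{p:products}.i,
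\[
\|W_{t,h}-V_{t,h}\|_2^2\le C\rho(h)^2\Big(\sum_{L<j<T}\omega(j)\Big)^2+C\sum_{L<j<T}\omega^2(j)+C\varepsilon(b)\sum_{h<j\le L}\omega^2(j).
\]
The sum over $h<T$ is at most $CT\sum_{L<j<T}\omega^2(j)+C\varepsilon(b)N=o(N)$, uniformly in $t$. Put
\[
S_t=\sum_{h<L}X_{t-h}V_{t,h},\qquad \widetilde J=\sum_t\langle X_t,S_t\rangle .
\]
Eq.\eqref{e:iso} and Proposition \ref{p:moments}.ii give $\|J-\widetilde J\|_2^2=o(TN)=o(\sigma_T^2)$. It is therefore enough to treat $\widetilde J/\sigma_T$, and we also have
\begin{equation}\label{e:mean}
\sum_t\E|S_t|^2=\E[\widetilde J^{\,2}]=(1+o(1))\,\sigma_T^2 .
\end{equation}

\medskip\noindent\textit{Step 2: moments.}
For $j\in B_{t,h}$ and $v=t-j$, the variable $Y_{v,h}-\E[Y_{v,h}\mid\G^t_{v-b}]$ is $\G^t_v$-measurable and has mean zero given $\G^t_{v-b}$. Along each residue class of $v$ modulo $b$, these variables are thus martingale differences. Applying Eq.\eqref{e:burk} within the $b$ classes, and the Minkowski and Cauchy--Schwarz inequalities across them,
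\[
\sum_h\|V_{t,h}-\E V_{t,h}\|_p^2\le Cb\sum_h\sum_{h<j\le L}\omega^2(j)\le CbN .
\]
For every $u$ with $2L<u\le T$ we have $B_{t,h}\subset A_{u,h}$, so $|\E V_{t,h}|\le|\E W_{u,h}|$. Hence $\sum_h(\E V_{t,h})^2\le\sigma_T^2/(T-2L)$. With Proposition \ref{p:moments}.ii, these two bounds give
\[
\sum_h\|V_{t,h}\|_p^2\le CK,\qquad K:=b\,\sigma_T^2/T .
\]
The summands of $S_t$ are martingale differences in $t-h$, and $\|X_{t-h}V_{t,h}\|_4\le C\|V_{t,h}\|_4$ by Assumption \ref{as:X}. Let $R_t=d_1\sum_hV_{t,h}^2$ be the sum of their conditional second moments. Since $p>4$, Eq.\eqref{e:burk} and Minkowski's inequality yield
\begin{equation}\label{e:SR}
\|S_t\|_4^2\le CK,\qquad\|R_t\|_{p/2}\le CK .
\end{equation}

\medskip\noindent\textit{Step 3: the central limit theorem.}
We check its two conditions for $\xi_{T,t}=\langle X_t,S_t\rangle/\sigma_T$. By Assumption \ref{as:X} and Eq.\eqref{e:SR},
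\[
\sum_t\E[\xi_{T,t}^4]\le CTK^2/\sigma_T^4=Cb^2/T\to0 .
\]
The sum of the conditional variances is $\sigma_T^{-2}\sum_t|S_t|^2$, and its mean tends to $1$ by Eq.\eqref{e:mean}. To bound its variance, write $|S_t|^2=\Delta_t+R_t$.
\begin{itemize}
\item $\Delta_t$ is $\I(t-1)$-measurable, and $\|\Delta_t\|_2\le CK$. The summands of $S_t$ are martingale differences dated after $t-L$, so $\E[\Delta_t\mid\I(t-L)]=0$. Hence $\Delta_t$ and $\Delta_{t+n}$ are uncorrelated for $n\ge L$, and $\Var(\sum_t\Delta_t)\le CTLK^2$.
\item $R_t$ is a function of $Z_{t-2L},\dots,Z_t$. For $n>2L$, Eq.\eqref{e:dav} with $r=r'=p/2$ gives $|\Cov(R_t,R_{t+n})|\le CK^2\alpha(n-2L)^\theta$, which is summable in $n$. For $0\le n\le2L$ the covariance is at most $CK^2$. Hence $\Var(\sum_tR_t)\le CTLK^2$.
\end{itemize}
Therefore
\[
\Var\Big(\sigma_T^{-2}\sum_t|S_t|^2\Big)\le CTLK^2/\sigma_T^4=Cb^2L/T\to0 ,
\]
and $\widetilde J/\sigma_T\xrightarrow{d}\mathcal N(0,1)$.

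\medskip\noindent\textit{Kernel weights.}
For the second assertion, put $\eta=\sup\{xk^2(x):x\ge\sqrt{T/M}\}$ and $L=\lceil\sqrt{MT}+\eta T\rceil$. Then $\eta\to0$ and $M\le L=o(T)$. Continuity at $0$ and $k(0)=1$ give $N\ge cM^2\to\infty$. For $j>L$ we have $\omega(j)\le\eta M/j$, so
\[
T\sum_{L<j<T}\omega^2(j)\le\eta^2M^2T/L\le\eta M^2=o(N).\tag*{$\square$}
\]

\section{Appendix: Proof of Proposition \ref{p:weights}}\label{a:weights}

i) Proposition \ref{p:moments}.ii, whose proof does not involve $X$, and the bound $N\ge cM^2$ give $\sigma_T^2\ge cTM^2$. Conversely, Proposition \ref{p:products}.i and $\omega(j)\le C\min\{1,(M/j)^{2\beta}\}$ give
\[
\sum_h\E[W_{t,h}^2]\le\sum_h\rho(h)^2\Big(\sum_{j<T}\omega(j)\Big)^2+C\sum_{j<T}j\,\omega^2(j)\le CM^2 .
\]
Thus $D^{(Hete)}_{\omega,T}=4\sigma_T^2/T^2\asymp M^2/T$.

ii) Let $x_1=1$, $x_n=n^2x_{n-1}^2$ and $T_n=2nx_n$. Define
\[
k(x)=(1-|x|)_++\sum_{n\ge2}\Big(1-n^2\big||x|-x_n\big|\Big)_+,\qquad M(T)=n\ \text{ for }T_n\le T<T_{n+1}.
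\]
The triangular peaks have disjoint supports of finite total length, so $k$ has the stated properties. Also $M^2/T\le n/(2x_n)\to0$.

Take $T=T_n$ with $n\ge2$, and put $m=T/2$. Among the points $j/n$ with $j<T$, the peak at $x_n$ gives positive weight only to $j=m$, where $\omega(m)=1$, and the later peaks are not reached. Every other lag with positive weight is at most $\ell=2nx_{n-1}$, and $\ell^2/T=2/n$.

The monomials $X_tX_{t-h}Z_{t-j}Z_{t-j-h}$ that make up $J$ are orthonormal. Those with $j\le\ell$ therefore contribute a variance of at most $T\ell^2=o(m^2)$. Those with $j=m$ run over all pairs $m<t-h<t\le2m$, and their sum is
\[
\frac12\bigg[\Big(\sum_{t=m+1}^{2m}X_tZ_{t-m}\Big)^2-m\bigg],
\]
which has variance $m(m-1)/2$. Hence $\sigma_T^2\sim m^2/2$. The products $X_tZ_{t-m}$ are independent symmetric signs, so the classical central limit theorem gives $J/\sigma_T\xrightarrow{d}(\chi_1^2-1)/\sqrt2$. Finally, $T\T_{1\omega}=\mu_{\omega,T}$ because $|X_t|=|Z_t|=1$, so that $\T^{(Hete)}=J/\sigma_T$.\hfill$\square$

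\end{document}
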